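\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\FT}{\mathcal{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\flip}{bf}
\DeclareMathOperator{\tail}{tail}
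\DeclareMathOperator{\re}{Re}

\title{One-bit Locally Private Quasi-MLE Centered at the Non-private Target:\\ Its Asymptotic Normality and Exact Limitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ono, Minami and Hino (2022) proved asymptotic normality of a quasi-maximum likelihood estimator (QMLE) computed from a few non-interactive locally private bits per user. Their limit is centered at a parameter that depends on the privacy mechanism and generally differs from the target of the ordinary QMLE. We prove asymptotic normality around the ordinary target, with one bit per user, even when the explanatory variables are private. We also determine when this is possible at rate $\sqrt n$. For smooth likelihoods, with private explanatory variables or a finite public design, a non-interactive protocol attains this rate if and only if the scores factor boundedly through a Hilbert space, and then one bit suffices. For quantile regression with conditional distribution functions of smoothness $s>1$, we determine the optimal error. With public explanatory variables it is of order $(\log n)/\sqrt n$, and we find and attain the exact minimax covariance at every privacy level, both for one-bit and for unrestricted messages. With $k\ge1$ private explanatory variables it is of order $n^{-s/(2s+k)}$.
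\end{abstract}

\section{INTRODUCTION}

Local differential privacy (LDP) allows a survey to be run without trusting the curator, because each record is randomized before it leaves its owner \citep{KLNRS,DJW}. A curator who never sees a record cannot easily check a model. The appropriate likelihood method is therefore the quasi-maximum likelihood estimator (QMLE). Without privacy, it is asymptotically normal around the parameter $\beta^*$ that maximizes the expected log-likelihood, whether or not the model is correct \citep{White}. We call $\beta^*$ the \emph{target}.

Private stochastic gradient descent is also asymptotically normal around the target \citep{Bhowmick}, but each user has to wait for the earlier ones. \citet{OMH} removed this waiting. Their users truncate and randomize each private variable to one bit, and the curator maximizes the likelihood of the bits. Their main results (Theorems 4 and 6) give sufficient conditions for asymptotic normality at rate $\sqrt n$, with public and with private explanatory variables $\X$.

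Three problems remain. (i) The center of their limit is the best fit to the law of the \emph{bits}, which need not be the target. With public $\X$, the law of their bit depends only on a truncated conditional mean of the response. Two populations with the same truncated mean and different quantiles therefore cannot be told apart. Their Appendix E.3 indeed reports a bias that does not decrease with $n$. (ii) With $k$ private explanatory variables, their protocol uses $k+1$ bits, and the center also depends on a guessed distribution of $\X$. (iii) There is no converse, so the theorems do not say what must be lost by giving up interaction.

We address all three problems; see Table~\ref{tab}. Our contributions are as follows.
\begin{enumerate}
\item Every regular QMLE has a one-bit non-interactive version that is asymptotically normal around the target (Proposition~\ref{prop:white}). The rate is $\sqrt n$ if the scores have a bounded Hilbert space factorization (Theorem~\ref{thm:normal}). No distribution of $\X$ has to be guessed.
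\item With private $\X$ or a finite public design, this condition is also necessary for the rate $\sqrt n$, for messages of any length (Theorem~\ref{thm:iff}). For robust linear regression it becomes an explicit integral test (Corollary~\ref{cor:ridge}). One smooth log-concave model with bounded scores passes the test with three private explanatory variables and fails it with four.
\item For quantile regression, the example of \citet{OMH}, the target cannot be estimated uniformly at rate $\sqrt n$. We find the optimal rate in both scenarios, and the exact optimal covariance when $\X$ is public (Theorems~\ref{thm:public} and~\ref{thm:private}).
\end{enumerate}

\begin{table}[t]
\centering
\caption{Asymptotic normality theorems for LDP QMLE. Bits are per user, $k$ is the number of private explanatory variables, and $n$ is the number of users.}\label{tab}
\smallskip
\begin{tabular}{l|c|c|c|c}
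Protocol & Bits ($\X$ public) & Bits ($\X$ private) & Wait & Center of the limit\\ \hline\hline
\citet{Bhowmick} & real vector & real vector & $O(n)$ & target\\
\citet{OMH} & $1$ & $k+1$ & $O(1)$ & depends on mechanism\\
This paper & $1$ & $1$ & $O(1)$ & target
\end{tabular}
\end{table}

We now describe the closest earlier work. The efficiency theory of \citet{DuchiRuan} and \citet{Steinberger}, and the quantile regression method of \citet{LiuHu}, use interaction. The non-interactive M-estimators of \citet{LCQ} use noise with an atom at zero, which does not satisfy pure LDP. Work on non-interactive risk minimization bounds the excess risk \citep{STU,ZMW,WGSX,DF}. From it we borrow the idea of simulating a gradient oracle after the data have been collected. \citet{ENU} characterize non-interactive linear queries and agnostic learning by an approximate factorization norm, up to logarithmic factors, and our condition is motivated by their result. Such factors decide whether the rate $\sqrt n$ is attainable, and our converse uses a different argument that loses none.

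For scalar data, range-query methods \citep{CKS} estimate quantiles without interaction, and \citet{Aamand} separate adaptive from non-adaptive median estimation on a finite domain. \citet{LCH} show that the integrated squared error of the whole distribution or quantile function has minimax order $(\log n)^2/n$, even with interaction. These results do not give the limit law or the optimal constant at one quantile level, and they do not cover explanatory variables. We credit the ingredients of our mechanisms where they are used.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:protocol} gives the general protocol and its converse. Section~\ref{sec:qr} treats quantile regression, and Section~\ref{sec:end} concludes. Proofs are in the appendix.

\section{PRELIMINARIES}\label{sec:pre}

We write $Pg$ for the expectation of $g$ under $P$, $\be_j$ for the coordinate vectors, and $\FT h(\omega)=\int h(u)e^{-i\omega^\top u}du$ for the Fourier transform. All sample spaces are standard Borel. The dimension $d$ and the privacy level $\epsilon>0$ are fixed as $n\to\infty$. Constants $C$ do not depend on $n$.

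\subsection{Local Differential Privacy}

User $i\le n$ has a record $(W_i,R_i)$, and the records are independent with law $P$. The part $W_i$ is public and $R_i$ is private. Regression with public $\X$ is the case $W=\X$, $R=Y$. Regression with private $\X$ is the case of constant $W$ and $R=(\X,Y)$.

\begin{definition}[Non-interactive $\epsilon$-LDP protocol]
A random variable $U$, independent of the records, is published. Given $U$ and the records, the users independently submit $Z_i\sim Q_i(\cdot|U,W_i,R_i)$, where
\[
Q_i(S|u,w,r)\le e^\epsilon Q_i(S|u,w,r')\quad\text{for all }S,u,w,r,r'.
\]
The curator outputs a function $\hat\beta_n$ of $U$ and $(W_i,Z_i)_{i\le n}$. All of these may depend on $n$. The protocol is \emph{one-bit} if each $Z_i$ takes two values.
\end{definition}

``Protocol'' always has this meaning below. Let $C_\epsilon=(e^\epsilon+1)/(e^\epsilon-1)$. For $v\in[-1,1]$, the \emph{bit flip} $\flip(v)$ is a random sign with mean $v/C_\epsilon$. It is $\epsilon$-LDP.

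\subsection{Quasi-Maximum Likelihood Estimator}

Let $\B\subset\R^d$ be bounded, open and convex, and let $\B^+$ be a compact neighborhood of its closure $\bar\B$. Let $\ell_\beta(w,r)$ be the log-likelihood and $\psi_\beta=\partial\ell_\beta/\partial\beta$ the score. Fix $\beta^\circ\in\B$ and put
\[
\Lk(\beta)=P(\ell_\beta-\ell_{\beta^\circ}),\qquad \Psi(\beta)=P\psi_\beta,\qquad
\beta^*=\mathop{\rm arg\,max}_{\beta\in\bar\B}\Lk(\beta),\qquad A=-\Psi'(\beta^*).
\]
We use the following form of the conditions of \citet{White}.

\begin{assumption}\label{asm:model}
$\ell_\beta(w,r)$ is measurable in $(w,r)$ and twice continuously differentiable in $\beta$ on a neighborhood of $\B^+$.
\end{assumption}

\begin{assumption}\label{asm:regular}
(a) $|\ell_\beta|$, $|\psi_\beta|^2$ and $\|\partial\psi_\beta/\partial\beta\|$ are bounded, for $\beta\in\B^+$, by one $P$-integrable function. (b) The maximizer $\beta^*$ is unique and lies in $\B$. (c) $A$ is nonsingular.
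\end{assumption}

A law satisfying Assumption~\ref{asm:regular} is called \emph{regular}. It need not belong to the model.

\subsection{Quantile Regression}\label{ssec:prequant}

In linear models we take $\X=(1,\tilde\X)$ with $\tilde\X\in[-1,1]^k$, so $d=k+1$, and write $\beta=(\beta_1,\bb)$. The response $Y\in\R$ is unrestricted. Put $\Sigma=\E\X\X^\top$ and $c=1+\sup_{\beta\in\B,\x}|\beta^\top\x|$.

Fix $\alpha\in(0,1)$. Up to constants, the asymmetric Laplace log-likelihood is $-\rho_\alpha(y-\beta^\top\x)$, where $\rho_\alpha(u)=u(\alpha-\mathbf 1[u\le0])$. Its target is the usual quantile regression coefficient. If $Y$ has conditional distribution function $F(\cdot|\x)$, with density $f(\cdot|\x)$ on $[-c,c]$, then
\[
\Psi(\beta)=\E[\X(\alpha-F(\beta^\top\X|\X))],\qquad A=\E[f(\beta^{*\top}\X|\X)\X\X^\top].
\]

\begin{assumption}\label{asm:quantile}
For given $s>1$ and $L<\infty$: (a) every $F(\cdot|\x)$ has H\"older norm of order $s$ at most $L$ on $[-c,c]$; (b) $\beta^*\in\B$ is at distance at least $1/L$ from the boundary; (c) $A\succeq I/L$.
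\end{assumption}

The H\"older norm bounds the derivatives up to order $\lceil s\rceil-1$ and the H\"older constant, with exponent $s-\lceil s\rceil+1$, of the last one. We write $\Qc(s,L)$ for the class of laws satisfying Assumption~\ref{asm:quantile}. The conditional quantile need not be linear, and $Y$ need not have any moments.

\section{PROPOSED PROTOCOL}\label{sec:protocol}

Our curator does not maximize the likelihood of the bits. Instead, each bit is decoded into a random function $D_i:\B\to\R^d$ whose mean is close to $\Psi$. We first show how to estimate $\beta^*$ from such functions, and then how to obtain them.

\subsection{Estimation from Decoded Scores}\label{ssec:estimator}

Let $D_1,\dots,D_n$ be independent, identically distributed and jointly measurable, and set $D_i=0$ outside $\B$. Let $\sigma_n$ be a known noise scale with $1\le\sigma_n=o(\sqrt n)$. Put $m=\lceil\sigma_n\sqrt n\rceil$ and $\delta_n=\sigma_n/\sqrt m\to0$. Divide the users into block $0$ of size $m$ and blocks $j=1,\dots,J$ of sizes $n_j=2^{j-1}m$, with $J$ as large as possible. Add the leftover users to block $J$, and include them in $n_J$. Write $\bar D_j$ for the average over block $j$. The curator computes the following after all bits have arrived.

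\begin{enumerate}
\item Take a grid of at most $1/\delta_n$ points in $\B$ whose covering radius tends to zero. Let $\beta^{(1)}$ be the grid point that maximizes
\[
\hat\Lk(\beta)=\int_0^1(\beta-\beta^\circ)^\top\bar D_0(\beta^\circ+t(\beta-\beta^\circ))\,dt.
\]
\item Let $\hat A$ have columns $\delta_n^{-1/4}\{\bar D_0(\beta^{(1)})-\bar D_0(\beta^{(1)}+\delta_n^{1/4}\be_l)\}$, $l\le d$. Replace it by $I$ if it is singular.
\item Set $\beta^{(j+1)}=\beta^{(j)}+\hat A^{-1}\bar D_j(\beta^{(j)})$ and output $\hat\beta_n=\sum_{j=1}^Jn_j\beta^{(j+1)}/(n-m)$.
\end{enumerate}

This combines one-step estimation with the averaging idea of \citet{PJ}. It requires no smoothness of the functions $D_i$. To obtain uniform statements later, we let the law vary with $n$.

\begin{lemma}\label{lem:master}
Let the laws $P_n$ have targets $\beta_n^*\to\beta^*\in\B$, and let $\Lk_n$ be twice continuously differentiable on $\B$ with gradient $\Psi_n$. Suppose that the following hold for every sequence $\beta_n\to\beta^*$.
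\begin{enumerate}
\item[(i)] The $\Psi_n$ are uniformly bounded, $-\Psi_n'(\beta_n)\to A$ with $A$ nonsingular, and for every $\delta>0$,
$\liminf_n\{\Lk_n(\beta_n^*)-\sup_{|\beta-\beta_n^*|\ge\delta}\Lk_n(\beta)\}>0$.
\item[(ii)] $\sup_{\beta\in\B}|\E D_1(\beta)-\Psi_n(\beta)|=o(\sigma_n/\sqrt n)$.
\item[(iii)] $\sup_\beta\E|D_1(\beta)|^2=O(\sigma_n^2)$, $\sup_\beta\E|D_1(\beta)|^3=o(\sigma_n^3\sqrt n)$, and $\sigma_n^{-2}\E D_1(\beta_n)D_1(\beta_n)^\top\to V$.
\end{enumerate}
Then $(\sqrt n/\sigma_n)(\hat\beta_n-\beta_n^*)\to\Nm(0,A^{-1}VA^{-1})$. If (ii) holds with $O$ in place of $o$, this sequence is bounded in probability.
\end{lemma}

Under Assumption~\ref{asm:model}, condition (i) holds for any fixed regular law.

Our first protocol needs no further condition. Let $h=n^{-1/(d+4)}$. For user $i$, publish an independent uniform point $B_i\in\B^+$ and a uniform index $l_i\le d$. The user truncates coordinate $l_i$ of $h\psi_{B_i}(W_i,R_i)$ to $[-1,1]$ and submits its bit flip $Z_i$. With $|\B^+|$ denoting volume, the curator uses
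\[
D_i(\beta)=C_\epsilon d|\B^+|h^{-d-1}Z_i\,\mathbf 1[\|B_i-\beta\|_\infty\le h/2]\,\be_{l_i}.
\]

\begin{proposition}\label{prop:white}
Under Assumptions~\ref{asm:model} and~\ref{asm:regular}, $n^{1/(d+4)}(\hat\beta_n-\beta^*)\to\Nm(0,d|\B^+|C_\epsilon^2A^{-2})$.
\end{proposition}

Thus the center can always be corrected. The remaining question is the rate.

\subsection{Regression with Factorizable Scores}\label{ssec:factor}

\begin{definition}
A \emph{factorization} of the scores consists of a separable real Hilbert space $\Hs$, a measurable map $\Phi(w,r)\in\Hs$, and linear maps $T_\beta(w):\Hs\to\R^d$, measurable in $(\beta,w)$, such that
\[
\psi_\beta(w,r)=T_\beta(w)\Phi(w,r)\quad\text{for all }\beta\in\B,\ w,\ r,\qquad \sup_{\beta,w}\|T_\beta(w)\|<\infty.
\]
It is \emph{bounded} if $\|\Phi\|\le1$ everywhere. We put $\Gamma(\beta)=\E[T_\beta(W)T_\beta(W)^*]$.
\end{definition}

We can always make $\Gamma$ constant. For $t\ge\sup\|T_\beta(w)\|$, replace $\Hs$ by $\Hs\oplus\R^d$, $\Phi$ by $(\Phi,0)$, and $T_\beta$ by $(T_\beta,(t^2I-T_\beta T_\beta^*)^{1/2})$. Then $\Gamma=t^2I$.

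For example, $\Phi(w,r)$ can be the function $\beta\mapsto\psi_\beta(w,r)$ in a Sobolev space of order greater than $d/2$, with $T_\beta$ the evaluation at $\beta$. After rescaling, this gives a bounded factorization for logistic regression with bounded $\X$. Gaussian linear regression has the unbounded factorization $\Phi=(\x y,\x\x^\top)$.

The protocol is as follows. For user $i$, publish independent standard normal variables $G_{i1},G_{i2},\dots$. For $a\in\Hs$ with orthonormal coordinates $a_l$, write $G_i(a)=\sum_lG_{il}a_l$. With $\Phi_i=\Phi(W_i,R_i)$, the user submits $Z_i$ and the curator decodes it by
\begin{equation}\label{eq:gauss}
\begin{aligned}
Z_i&=\flip\big(\min\{1,\|\Phi_i\|/\sigma_n\}\sign G_i(\Phi_i)\big),\\
D_i(\beta)&=\sqrt{\pi/2}\,C_\epsilon\sigma_nZ_i\,\big(G_i(T_\beta(W_i)^*\be_l)\big)_{l\le d}.
\end{aligned}
\end{equation}
This is a Gaussian form of the randomizer of \citet{DJW}. \citet{LCH} use the same one-bit construction with spherical directions.

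\begin{theorem}\label{thm:normal}
Suppose Assumptions~\ref{asm:model} and~\ref{asm:regular} hold, and the scores have a factorization with $\Gamma$ continuous at $\beta^*$. Suppose either that it is bounded and $\sigma_n=1$, or that $P\|\Phi\|^p<\infty$ for some $p>1$ and $\sigma_n=n^{1/(2p)}$. Then the one-bit protocol \eqref{eq:gauss} satisfies
\[
\frac{\sqrt n}{\sigma_n}(\hat\beta_n-\beta^*)\to\Nm\Big(0,\ \frac\pi2C_\epsilon^2A^{-1}\Gamma(\beta^*)A^{-1}\Big).
\]
\end{theorem}

For the converse, fix the law of $W$. Let $\mathcal P_M$ be the class of regular laws with this marginal for which all eigenvalues of $A$ lie in $(1/M,M)$.

\begin{assumption}\label{asm:rich}
$W$ takes finitely many values, each with positive probability. Every $\beta\in\B$ is the target of some law in $\mathcal P_M$.
\end{assumption}

The first part is automatic when $\X$ is private. The second holds if the laws of the model itself belong to $\mathcal P_M$.

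\begin{theorem}\label{thm:iff}
Under Assumptions~\ref{asm:model} and~\ref{asm:rich}, the following are equivalent.
\begin{enumerate}
\item[(a)] The scores have a bounded factorization.
\item[(b)] There are a one-bit protocol and $v<\infty$ such that $\sqrt n(\hat\beta_n-\beta^*)\to\Nm(0,vA^{-2})$ for every regular $P$.
\item[(c)] There are a protocol with arbitrary messages and $t_0<\infty$ such that, for each fixed $P\in\mathcal P_M$,
\[
\limsup_{n\to\infty}{\Pr}_P\big(\sqrt n\,|\hat\beta_n-\beta^*|>t_0\big)\le1/4.
\]
\end{enumerate}
\end{theorem}

Statement (c) assumes neither normality nor uniform convergence. The theorem shows at once that bounded scores are necessary for the rate $\sqrt n$. The next result shows that they are not sufficient.

\begin{corollary}\label{cor:ridge}
Let $\X$ and $Y$ be as in Section~\ref{ssec:prequant}, both private. Let $\ell_\beta=-\rho(y-\beta^\top\x)$, where $e^{-\rho}$ is a density and $\rho''$ is continuous, nonnegative and compactly supported. For all sufficiently large $M$, statements (a)--(c) hold if and only if
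\begin{equation}\label{eq:test}
\int_1^\infty|\FT\rho''(\omega)|\,\omega^{k/2-1}d\omega<\infty.
\end{equation}
\end{corollary}

For the smoothed Huber model $\rho''(u)=(1-u^2)_+$, we have $\FT\rho''(\omega)=4(\sin\omega-\omega\cos\omega)/\omega^3$. Thus \eqref{eq:test} holds exactly when $k\le3$. For $k=0$, the test is a local analogue of the characterization of Toeplitz Schur multipliers by \citet{Bennett}.

\subsection{Remark and Limitation}

Privacy holds for every record, regardless of the statistical assumptions. Unlike \citet{OMH}, we use public randomness. It can be published before the survey and causes no waiting, but we do not count its description length. Our users may also have to compute more, and $\Phi$ must be chosen before collection.

The lower bounds concern classes in which the parametric model may be wrong. If that model is known to be correct and $\X$ is public, the estimator of \citet{OMH} is already centered correctly, and it can have a faster rate than ours.

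We do not claim that the rate in Proposition~\ref{prop:white}, the rate for unbounded factorizations, or the constant in Theorem~\ref{thm:normal} is optimal. Theorem~\ref{thm:iff} does not cover public designs with infinite support, although Theorems~\ref{thm:normal} and~\ref{thm:public} do. All results are asymptotic, and we report no experiments.

\section{EXAMPLE: QUANTILE REGRESSION}\label{sec:qr}

The quantile score has a jump, so Assumption~\ref{asm:model} fails. We keep the estimator of Section~\ref{ssec:estimator} and change the mechanism. Let $\bar Y$ be $Y$ truncated to $[-c,c]$. This truncation does not change any score.

Fix a smooth even function $\chi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Fix a smooth compactly supported $\zeta$ equal to $1$ on $[-2c,2c]$. Define the smoothed sign
\[
S(u)=\frac2\pi\int_0^\infty\chi(\omega)\frac{\sin\omega u}{\omega}\,d\omega .
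\]

The \emph{angle channel} with parameter $\vartheta\in(0,\pi)$ maps a phase $\varphi$ to $\Theta=\varphi+\theta$ modulo $2\pi$. The density $g$ of $\theta$, relative to the uniform law, is proportional to $e^\epsilon$ on $|\theta|<\vartheta$ and to $1$ elsewhere. This channel is $\epsilon$-LDP. Write
\[
g(\theta)=1+\sum_{j\ge1}a_j\cos j\theta,\qquad \tilde g(\theta)=\sum_{j\ge1}a_j\sin j\theta,\qquad \gamma=\frac12\sum_{j\ge1}a_j^2,\qquad p_j=\frac{a_j^2}{2\gamma}.
\]
Here $a_j\propto\sin(j\vartheta)/j$, so $a_1>0$ and $p_j=O(j^{-2})$. The function $\tilde g$ is a multiple of $\log|\sin\frac{\theta+\vartheta}2/\sin\frac{\theta-\vartheta}2|$ and has all moments. Since $\gamma=(\max g-1)(1-\min g)$, the choices $\vartheta=\pi/2$ and $\vartheta=\pi/(e^\epsilon+1)$ give, respectively,
\[
\gamma_1=\tanh^2(\epsilon/2)\qquad\text{and}\qquad\gamma_\infty=\sinh^2(\epsilon/2).
\]

The first choice needs only one bit. Publish a uniform angle $\Theta'$, let the user submit $Z=\flip(\sign\cos(\Theta'-\varphi))$, and define $\Theta$ by $e^{i\Theta}=Ze^{i\Theta'}$. Periodic one-bit quantizers appear in \citet{Boufounos}. The second choice is a circular form of subset selection \citep{YB}; see \citet{NTL} for the corresponding one-bit theory on finite alphabets.

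\subsection{With Public $\X$}

Let $N=n^{1/(2s)}$, $\kappa_n=1/\log n$ and $S_0(u)=\sum_jp_jS(ju)$. The derivative of $S(j\cdot)$ has $L^2$ norm $O(\sqrt j)$, so $\zeta S_0$ and its derivative are in $L^2$. Hence $(\zeta S_0)(u)=\int e^{i\omega u}\mu(\omega)d\omega$ for an integrable function $\mu$.

For each user, independently publish a type and a frequency $\omega_i$. With probability $1-\kappa_n$ the type is \emph{main}, and $\omega_i>0$ has density $\{\chi(\omega/N)-\chi(\omega)\}/(\omega\log N)$. Otherwise $\omega_i$ has density $|\mu|/\|\mu\|_1$. The user applies the angle channel to the phase $\omega_i\bar Y_i$. The curator forms
\[
\hat S_i(t)=\begin{cases}
\dfrac{2\log N}{\pi\gamma(1-\kappa_n)}\,\tilde g(\Theta_i-\omega_it)&\text{for the main type},\\[3mm]
\dfrac{2\|\mu\|_1}{a_1\kappa_n}\re\Big[\dfrac{\mu(\omega_i)}{|\mu(\omega_i)|}e^{i(\Theta_i-\omega_it)}\Big]&\text{otherwise},
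\end{cases}
\]
and uses $D_i(\beta)=\X_i\{\alpha-\frac12+\frac12\hat S_i(\beta^\top\X_i)\}$ with $\sigma_n=\log n$.

Put $\tail(t)=\Pr(|\Nm(0,1)|>t)$ and $\sigma_{\bv}(P)=(\bv^\top A^{-1}\Sigma A^{-1}\bv)^{1/2}$.

\begin{theorem}\label{thm:public}
Fix $s>1$ and any law of $\X$ with $\Sigma$ nonsingular, and restrict $\Qc(s,L)$ to this design. Let $\gamma=\gamma_1$ for one-bit messages and $\gamma=\gamma_\infty$ for unrestricted messages.
\begin{enumerate}
\item[(a)] For every $L$, uniformly over $\Qc(s,L)$, the protocol above satisfies
\[
\frac{\sqrt n}{\log n}(\hat\beta_n-\beta^*)\to\Nm\Big(0,\ \frac{A^{-1}\Sigma A^{-1}}{4\pi^2s^2\gamma}\Big).
\]
\item[(b)] This covariance is minimax optimal. For every $\bv\ne0$ and $t>0$,
\[
\lim_{L\to\infty}\liminf_{n\to\infty}\ \inf\ \sup_{P\in\Qc(s,L)}
{\Pr}_P\Big(|\bv^\top(\hat\beta_n-\beta^*)|>\frac{t\,\sigma_{\bv}(P)\log n}{2\pi s\sqrt{\gamma n}}\Big)=\tail(t),
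\]
where the infimum is over all protocols with the given kind of messages.
\end{enumerate}
\end{theorem}

The restriction to one bit therefore multiplies the optimal covariance by exactly $\cosh^2(\epsilon/2)$. The factor $(\log N)/\pi=(\log n)/(2\pi s)$ is familiar as the asymptotic factorization norm of the triangular all-ones matrix \citep{Mathias}. The case $k=0$ is the estimation of a single quantile.

\subsection{With Private $\X$}

Let $k\ge1$ and $N\to\infty$. Fix a smooth compactly supported $\bu:\R^k\to\R^d$ with $\bu(\tilde\x)=\x$ on $[-1,1]^k$. Put
\[
h_N=\zeta\cdot\big\{\alpha-\tfrac12+\tfrac12S(N\cdot)\big\},\qquad \Xi_\beta(\tilde\x,y)=\bu(\tilde\x)\,h_N(y-\beta^\top\x).
\]
Let $\varpi_0(z)\propto|z|^{-3/2}(1+|z|)^{-d}$ be a probability density on $\R^d$, and let $\varpi=N^{-d}\varpi_0(\cdot/N)$. As with random Fourier features \citep{RR}, publish independent frequencies $(\bxi_i,\omega_i)\sim\varpi$. The user applies the one-bit angle channel to $\bxi_i^\top\tilde\X_i+\omega_i\bar Y_i$. The curator uses $\sigma_n=N^{k/2}$ and
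\[
D_i(\beta)=\frac{\pi C_\epsilon}{2(2\pi)^d}\,\frac{\re[\FT\Xi_\beta(\bxi_i,\omega_i)e^{i\Theta_i}]}{\varpi(\bxi_i,\omega_i)}.
\]

\begin{theorem}\label{thm:private}
Fix $s>1$ and $k\ge1$.
\begin{enumerate}
\item[(a)] If $N^k=o(n)$ and $n=o(N^{2s+k})$, then, uniformly over $\Qc(s,L)$,
\begin{gather*}
\sqrt{n/N^k}\,(\hat\beta_n-\beta^*)\to\Nm(0,A^{-1}V(\beta^*)A^{-1}),\\
V(\beta)=\frac{C_\epsilon^2}{32(2\pi)^k}\int\bu\bu^\top d\tilde\x\int_\R\frac{\chi(v)^2\,dv}{v^2\varpi_0(-v\bb,v)}.
\end{gather*}
\item[(b)] If $N=n^{1/(2s+k)}$, then $|\hat\beta_n-\beta^*|=O_P(n^{-s/(2s+k)})$ uniformly over $\Qc(s,L)$.
\item[(c)] For sufficiently large $L$ there is $c_1>0$ such that, for large $n$, every protocol with arbitrary messages satisfies
\[
\sup_{P\in\Qc(s,L)}{\Pr}_P\big(|\hat\beta_n-\beta^*|\ge c_1n^{-s/(2s+k)}\big)\ge1/3 .
\]
\end{enumerate}
\end{theorem}

The lower bounds in Theorems~\ref{thm:public} and~\ref{thm:private} use only laws whose conditional $\alpha$-quantile is exactly linear and whose design distribution is known. Interactive protocols attain the rate $\sqrt n$ \citep{LiuHu}, so both losses are caused by the absence of interaction.

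\section{CONCLUSION}\label{sec:end}

One non-interactive private bit per user suffices for asymptotically normal estimation of the ordinary QMLE target. For smooth likelihoods with private explanatory variables or a finite public design, a bounded factorization of the scores is exactly what the rate $\sqrt n$ requires. For quantile regression, giving up interaction costs a logarithm, with an explicit constant, when the explanatory variables are public. It costs a power of $n$ when they are private.

\appendix
\section{MATHEMATICAL NOTES}

In the lower bounds, we fix a reference value $r_0$ and write $q_i(z|U,w,r)$ for a jointly measurable density of $Q_i(\cdot|U,w,r)$ relative to $\nu_i=Q_i(\cdot|U,w,r_0)$. By privacy, it can be taken in $[e^{-\epsilon},e^\epsilon]$. Given $U$, the pairs $(W_i,Z_i)$ are independent. The Kullback--Leibler divergence between two transcripts is therefore at most the expectation over $U$ of the sum of the individual $\chi^2$ divergences.

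\subsection{For Section~\ref{ssec:estimator}}

\subsubsection{Proof of Lemma~\ref{lem:master}}

Set $\Psi_n=0$ outside $\B$. For a block of size $n'$ and a fixed $\beta$, either version of (ii), together with (iii), gives
\begin{equation}\label{eq:block}
\E|\bar D_j(\beta)-\Psi_n(\beta)|^2\le C\sigma_n^2/n'.
\end{equation}

\emph{The initial estimates.} By \eqref{eq:block} and Jensen's inequality, $\E(\hat\Lk(\beta)-\Lk_n(\beta))^2\le C\delta_n^2$. Summing over the grid shows that the largest error is $O_P(\delta_n^{1/2})$. By (i), $\beta^{(1)}-\beta_n^*\to0$ in probability. In the same way, $|\bar D_0-\Psi_n|=O_P(\delta_n^{1/2})$ uniformly over the grid and its $d$ translates. Hence $\hat A\to A$ in probability.

\emph{The iterates.} Put $d_j=|\beta^{(j)}-\beta_n^*|$ and $\xi_j=\bar D_j(\beta^{(j)})-\Psi_n(\beta^{(j)})$. Block $j$ is independent of $\beta^{(j)}$, and the block sizes grow geometrically. Thus \eqref{eq:block} gives
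\[
\sum_j\E|\xi_j|=O(\delta_n),\qquad \sum_jn_j\E|\xi_j|=O(\sigma_n\sqrt n).
\]
Fix $\eta\in(0,1/12]$ and put $C_0=2\|A^{-1}\|$. By (i) there is $\delta\in(0,1)$ such that, for large $n$, the inequalities $|\beta-\beta_n^*|\le\delta$ and $\|\hat A-A\|\le\delta$ imply
\begin{equation}\label{eq:contract}
\beta\in\B,\qquad\|\hat A^{-1}\|\le C_0,\qquad|\beta-\beta_n^*+\hat A^{-1}\Psi_n(\beta)|\le\eta|\beta-\beta_n^*|.
\end{equation}
With probability tending to one, $d_1\le\delta$, $\|\hat A-A\|\le\delta$ and $C_0\max_j|\xi_j|\le\delta/2$. On this event, induction gives $d_j\le\delta$ and $d_{j+1}\le\eta d_j+C_0|\xi_j|$ for all $j$. In particular, $\max_jd_j\to0$ in probability. Since $n_{j+1}\le6n_j$, we also have
\[
\sum_jn_jd_j\le m+6\eta\sum_jn_jd_j+6C_0\sum_jn_j|\xi_j|.
\]
Therefore $\sum_jn_jd_j\le2m+12C_0\sum_jn_j|\xi_j|$. The right side is $O_P(\sigma_n\sqrt n)$ and does not depend on $\eta$. Since $\eta$ is arbitrary, \eqref{eq:contract} yields
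\[
(n-m)(\hat\beta_n-\beta_n^*)=\hat A^{-1}\sum_jn_j\xi_j+o_P(\sigma_n\sqrt n).
\]
This proves boundedness in probability.

\emph{The limit.} By (ii), $\sum_jn_j\xi_j/(\sigma_n\sqrt n)$ differs by $o(1)$ from a sum of martingale differences, one for each user outside block $0$. Their conditional third absolute moments sum to $o(1)$ by (iii). Their conditional covariances sum to $V+o_P(1)$, because $\max_jd_j\to0$ and $\max_j|\Psi_n(\beta^{(j)})|\to0$ in probability. These two conditions imply convergence to $\Nm(0,V)$ by the martingale central limit theorem \citep[Chapter 3]{HH}. \qed

\subsubsection{Proof of Proposition~\ref{prop:white}}

Take $\sigma_n=h^{-(d+2)/2}$, so that $\sigma_n/\sqrt n=h$. The mean of $D_1(\beta)$ is the average, over the cube of side $h$ centered at $\beta$, of the expected score truncated at $1/h$. Let $\bar\psi$ be the square-integrable envelope of the scores. Truncation changes the mean by at most $ChP(\bar\psi^2\mathbf 1[\bar\psi>1/h])=o(h)$. Averaging changes $\Psi(\beta)$ by $o(h)$ uniformly, because the cube is symmetric and $\Psi'$ is uniformly continuous. Finally, $\E D_1D_1^\top=d|\B^+|C_\epsilon^2\sigma_n^2I$ and $|D_1|\le Ch^{-d-1}=o(\sigma_n\sqrt n)$. Lemma~\ref{lem:master} applies. \qed

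\subsection{For Section~\ref{ssec:factor}}

\subsubsection{Proof of Theorem~\ref{thm:normal}}

For $\phi\ne0$, we have $\E[G_1(a)\sign G_1(\phi)]=\sqrt{2/\pi}\,\langle a,\phi\rangle/\|\phi\|$. Hence
\[
\E[D_1(\beta)|W_1,R_1]=\min\{1,\sigma_n/\|\Phi_1\|\}\,\psi_\beta(W_1,R_1).
\]
In the bounded case there is no bias. Otherwise the bias is at most
\[
C\sigma_n^{1-p}P(\|\Phi\|^p\mathbf 1[\|\Phi\|>\sigma_n])=o(\sigma_n/\sqrt n).
\]
Since $Z_1^2=1$, we have $\E D_1(\beta)D_1(\beta)^\top=\frac\pi2C_\epsilon^2\sigma_n^2\Gamma(\beta)$ and $\E|D_1(\beta)|^3\le C\sigma_n^3$. Lemma~\ref{lem:master} applies. \qed

\subsubsection{Proof of Theorem~\ref{thm:iff}}

Theorem~\ref{thm:normal} with constant $\Gamma$ shows that (a) implies (b). Since $\|A^{-1}\|<M$ on $\mathcal P_M$, (b) implies (c). Assume (c). We build the factorization from the protocol itself.

\emph{The Hilbert space.} Fix a value $w_0$ of $W$, with probability $\pi_0>0$. Define
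\[
K_n(r,r')=\frac1n\sum_{i=1}^n\E_U\int\{q_i(z|U,w_0,r)-1\}\{q_i(z|U,w_0,r')-1\}\,\nu_i(dz).
\]
These kernels are positive semidefinite and bounded by $(e^\epsilon-1)^2$. So is their pointwise limit along a fixed nonprincipal ultrafilter on $\mathbb N$. The limit therefore equals $\langle\Phi(r),\Phi(r')\rangle$ for a map $\Phi$ into some Hilbert space, with $\|\Phi\|\le e^\epsilon-1$. We claim that, for all $\beta\in\B$, all $r_1,\dots,r_l$ and all real $a_1,\dots,a_l$,
\begin{equation}\label{eq:dom}
\Big|\sum_ja_j\{\psi_\beta(w_0,r_j)-\psi_\beta(w_0,r_0)\}\Big|\le\frac{6Mt_0e^{\epsilon/2}}{\pi_0}\Big\|\sum_ja_j\Phi(r_j)\Big\|.
\end{equation}

\emph{Proof of the claim.} Choose $P\in\mathcal P_M$ with target $\beta$, and let $\bv$ be the vector on the left of \eqref{eq:dom}. We may assume $\bv\neq0$ and scale the $a_j$ so that $\pi_0|A^{-1}\bv|=3t_0$. Then $|\bv|\le3Mt_0/\pi_0$.

For $0\le j\le l$, let $\Pi_j$ be the law under which $W$ has its fixed marginal, $R=r_j$ if $W=w_0$, and $R=r_0$ otherwise. For $\lambda\in(0,\delta)^{l+1}$ put
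\[
P_\lambda=\Big(1-\sum_j\lambda_j\Big)P+\sum_j\lambda_j\Pi_j.
\]
As $\lambda\to0$, the expected log-likelihood converges in $C^2(\bar\B)$ to that of $P$, whose maximizer is unique and nondegenerate. Thus $P_\lambda\in\mathcal P_M$ for small $\delta$. By the implicit function theorem, its target $\beta(\lambda)$ is continuously differentiable near $0$, with $\partial_j\beta(0)=A^{-1}\Pi_j\psi_\beta$.

In the direction $\bar a=(-\sum_ja_j,a_1,\dots,a_l)$, the derivative at $0$ is $\pi_0A^{-1}\bv$, which has norm $3t_0$. After decreasing $\delta$, we therefore have
\begin{equation}\label{eq:sep}
|\beta(\lambda+\bar a/\sqrt n)-\beta(\lambda)|>2t_0/\sqrt n
\end{equation}
whenever both arguments lie in the cube.

We now use the averaging device behind the almost-everywhere convolution theorem \citep[Chapter 8]{vdV}. Let $f_n(\lambda)$ be the failure probability in (c) under $P_\lambda$. By Fatou's lemma, its average over the cube is at most $1/4+o(1)$. The translate of the cube by $\bar a/\sqrt n$ overlaps it in a fraction tending to one. Hence, for every large $n$, there are two points $\lambda$ and $\lambda+\bar a/\sqrt n$ in the cube whose failure probabilities sum to at most $3/5$.

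By \eqref{eq:sep}, the two transcripts have total variation distance at least $2/5$. By Pinsker's inequality, their divergence exceeds $1/4$. On the other hand, the conditional densities of $Z_i$ agree when $W_i\ne w_0$. When $W_i=w_0$, they are at least $e^{-\epsilon}$ and differ by $n^{-1/2}\sum_ja_j\{q_i(z|U,w_0,r_j)-1\}$. Thus
\[
\tfrac14\le e^\epsilon\sum_{j,j'}a_ja_{j'}K_n(r_j,r_{j'})\qquad\text{for every large }n.
\]
Passing to the limit gives $\|\sum_ja_j\Phi(r_j)\|\ge e^{-\epsilon/2}/2$, which proves \eqref{eq:dom}.

\emph{Separability and measurability.} By \eqref{eq:dom}, the rule $\Phi(r)\mapsto\psi_\beta(w_0,r)-\psi_\beta(w_0,r_0)$ extends to linear maps $T_\beta$ with uniformly bounded norms. Let $\Phi_0$ be the projection of $\Phi$ onto the closed span of the vectors $T_\beta^*\be_j$, where $\beta$ runs through a countable dense subset of $\B$. This span is separable. The inner products of $\Phi_0(r)$ with its generators are measurable in $r$, so $\Phi_0$ is measurable.

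Inequality \eqref{eq:dom} holds with $\Phi_0$ in place of $\Phi$ on the dense subset, and by continuity for all $\beta$. We can therefore redefine every $T_\beta$ on the closed span of the vectors $\Phi_0(r)$. The map $\beta\mapsto T_\beta\phi$ is continuous for these vectors, and by the uniform bound for every $\phi$ in their closed span.

Finally, append a constant coordinate to $\Phi_0$ to represent $\psi_\beta(w_0,r_0)$, which is bounded in $\beta$. Rescale, and take the direct sum over the finitely many $w_0$. This gives (a). \qed

\subsubsection{Proof of Corollary~\ref{cor:ridge}}

Let $\bu$ be smooth and compactly supported, with $\bu(\tilde\x)=\x$ on $[-1,1]^k$. If $\Xi_\beta(\tilde\x,y)=\bu(\tilde\x)h(y-\beta^\top\x)$ with $h$ integrable, then
\begin{equation}\label{eq:ridgeFT}
\FT\Xi_\beta(\bxi,\omega)=e^{-i\omega\beta_1}\,\FT\bu(\bxi+\omega\bb)\,\FT h(\omega).
\end{equation}
We also need the following form of the classical smoothing estimate for the Radon transform.

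\begin{lemma}\label{lem:radon}
Let $q$ be a measurable map from $[-1,1]^k\times\R$ to the unit ball of a separable Hilbert space. Let $h$ be smooth and supported in $[-c',c']$. Then, with $C$ depending only on $\B$ and $c'$,
\[
\int_\B\Big\|\iint q(\tilde\x,y)h(y-\beta^\top\x)\,d\tilde\x\,dy\Big\|^2d\beta\le C\sup_\omega\frac{|\FT h(\omega)|^2}{(1+|\omega|)^k}.
\]
\end{lemma}

\begin{proof}
We may set $q=0$ outside $[-1,1]^k\times[-c-c',c+c']$. It suffices to prove the bound for scalar $q$ with an extra factor $\|q\|_2^2$, and then sum over coordinates. By Plancherel's identity in $\beta_1$, the left side is at most
\[
\frac1{2\pi}\int|\FT h(-\omega)|^2\int_{|\bb|\le C}|\FT q(-\omega\bb,\omega)|^2\,d\bb\,d\omega .
\]
For $|\omega|\le1$, use $|\FT q|\le C\|q\|_2$. For $|\omega|>1$, substitute $\bxi=-\omega\bb$, which gives the factor $|\omega|^{-k}$, and use Plancherel's identity again.
\end{proof}

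We turn to the corollary. Assumption~\ref{asm:rich} holds for large $M$: take $\tilde\X$ uniform and an independent error with density $e^{-\rho}$. For every $\beta$, this law has $A=\Sigma\int\rho''e^{-\rho}$. It remains to show that (a) is equivalent to \eqref{eq:test}.

Let $\rho''$ be supported in $[-c_\rho,c_\rho]$. Let $\zeta_1$ be smooth, compactly supported and equal to $1$ on $[-2c-c_\rho,2c+c_\rho]$, and put $h=\zeta_1\rho'$. The function $h'-\rho''=\zeta_1'\rho'$ is smooth and compactly supported. Hence \eqref{eq:test} is equivalent to
\begin{equation}\label{eq:wiener}
\int|\FT h(\omega)|(1+|\omega|)^{k/2}d\omega<\infty.
\end{equation}

Suppose \eqref{eq:wiener} holds. Let $\bar y$ be $y$ truncated to $[-c-c_\rho,c+c_\rho]$, so that $\psi_\beta(\x,y)=\Xi_\beta(\tilde\x,\bar y)$. The weight
\[
\varpi(\bxi,\omega)=|\FT h(\omega)|(1+|\omega|)^{-k/2}\Big(1+\frac{|\bxi|}{1+|\omega|}\Big)^{-k-1}
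\]
is integrable. Substituting $\bxi'=\bxi+\omega\bb$ in \eqref{eq:ridgeFT} shows that $\int|\FT\Xi_\beta|^2/\varpi$ is at most a constant times \eqref{eq:wiener}, uniformly in $\beta$; here $0/0=0$. Regard complex $L^2(\varpi)$ as a real Hilbert space, and put
\[
\Phi(\x,y)=e^{i(\bxi^\top\tilde\x+\omega\bar y)},\qquad T_\beta\phi=(2\pi)^{-d}\re\iint\FT\Xi_\beta\,\phi\;d\bxi\,d\omega.
\]
By Fourier inversion and the Cauchy--Schwarz inequality, this is a bounded factorization after rescaling.

Conversely, suppose (a) holds. Its first coordinate reads $\rho'(y-\beta^\top\x)=\langle T_\beta^*\be_1,\Phi(\x,y)\rangle$. Multiply by $(\zeta_1\phi)(y-\beta^\top\x)$ for a Schwartz function $\phi$, integrate over $(\tilde\x,y)$, and apply Lemma~\ref{lem:radon}. This gives
\[
\Big|\int h\phi\Big|\le C\sup_\omega\frac{|\FT(\zeta_1\phi)(\omega)|}{(1+|\omega|)^{k/2}}\le C'\sup_\omega\frac{|\FT\phi(\omega)|}{(1+|\omega|)^{k/2}}.
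\]
The second step uses the rapid decay of $\FT\zeta_1$ and $1+|\omega-\omega'|\le(1+|\omega|)(1+|\omega'|)$. Complex $\phi$ are covered by taking real and imaginary parts. Now apply Parseval's identity and take the supremum over smooth compactly supported $\FT\phi$ with $|\FT\phi|\le(1+|\omega|)^{k/2}$. This yields \eqref{eq:wiener}. \qed

\subsection{For Section~\ref{sec:qr}: Upper Bounds}

To prove uniformity, take any sequence in $\Qc(s,L)$ and pass to a subsequence along which $\beta^*$ and $A$ converge. The functions $\Lk_n$ are concave, with uniformly bounded gradients and equicontinuous Hessians. With Assumption~\ref{asm:quantile}(b) and (c), this gives condition (i) of Lemma~\ref{lem:master}.

We will use the following bound, for $N'\ge1$ and $|t|\le c-1$:
\begin{equation}\label{eq:bias}
\big|\E[S(N'(\bar Y-t))|\X=\x]-\{1-2F(t|\x)\}\big|\le CN'^{-s}.
\end{equation}
Indeed, $S=\sign*K$, where $K$ is the Schwartz function with $\FT K=\chi$. It has integral one and vanishing moments of all positive orders. The expectation equals $1-2\int K(v)\bar F(t+v/N'|\x)dv$, where $\bar F$ is the distribution function of $\bar Y$. For $|v|<N'$ we have $\bar F=F$ and apply Taylor's formula. The remaining values of $v$ contribute $O(N'^{-s})$ by the decay of $K$.

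\subsubsection{Proof of Theorem~\ref{thm:public}(a)}

Condition on the record, and put $u=\bar Y-t$, so $|u|\le2c$. For $\theta\sim g$, Parseval's identity gives $\E\tilde g(\theta+v)=\gamma\sum_jp_j\sin jv$. The main type therefore contributes
\[
\frac2\pi\int_0^\infty\{\chi(\omega/N)-\chi(\omega)\}\sum_jp_j\sin(j\omega u)\frac{d\omega}\omega=\sum_jp_jS(jNu)-S_0(u)
\]
to the mean of $\hat S_1(t)$. Since $\E e^{i\theta}=a_1/2$, the other type contributes $S_0(u)$. As $\sum_jp_j=1$, \eqref{eq:bias} shows that the bias of $D_1$ is $O(N^{-s})=O(n^{-1/2})$. This is (ii).

For (iii), the function $v\mapsto\E\tilde g(\theta+v)^2-\gamma$ is bounded and periodic with mean zero, so it has a bounded primitive. The function $\{\chi(\omega/N)-\chi(\omega)\}/\omega$ is supported in $[1,2N]$ and has total variation $O(1)$. Integration by parts gives, for the main type,
\[
\E\tilde g(\theta+\omega u)^2=\gamma+O\big(\min\{1,(|u|\log N)^{-1}\}\big).
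\]
The other type contributes $O(\log n)$ to $\E\hat S_1(t)^2$. Also, $\Pr(|\bar Y-t|\le\delta|\X)\le2L\delta$ for $\delta<1$. Hence, uniformly in $t$ and $\X$,
\[
\E[\hat S_1(t)^2|\X]=(1+o(1))\frac{4(\log N)^2}{\pi^2\gamma},\qquad \E[|\hat S_1(t)|^3|\X]=O((\log n)^3).
\]
Since $\log N=(\log n)/(2s)$, condition (iii) holds with $V=\Sigma/(4\pi^2s^2\gamma)$. \qed

\subsubsection{Proof of Theorem~\ref{thm:private}(a) and (b)}

For the one-bit channel, $\E e^{i\theta}=2/(\pi C_\epsilon)$. Fourier inversion gives $\E[D_1(\beta)|\X,Y]=\Xi_\beta(\tilde\X,\bar Y)$. By \eqref{eq:bias}, the bias is $O(N^{-s})$. This is $o(\sigma_n/\sqrt n)$ in (a) and $O(\sigma_n/\sqrt n)$ in (b).

The derivative $h_N'$ is the sum of $\zeta\cdot NK(N\cdot)$ and a term containing $\zeta'$. The latter has fixed compact support away from zero, and each of its derivatives is bounded uniformly in $N$. The former has Fourier transform $(2\pi)^{-1}\FT\zeta*\chi(\cdot/N)$. Since also $\|h_N\|_1\le C$, we obtain, for every $l$,
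\[
N|\FT h_N(Nv)|\le\frac{C_l(1+|v|)^{-l}}{N^{-1}+|v|},\qquad N|\FT h_N(Nv)|\to\frac{\chi(v)}{|v|}\quad(v\ne0).
\]

The matrix $D_1D_1^\top$ does not depend on the submitted sign. Average it over the public angle, use \eqref{eq:ridgeFT}, and substitute $\bxi'=\bxi+\omega\bb$ and $\omega=Nv$. This gives
\[
\frac{\E D_1(\beta)D_1(\beta)^\top}{N^k}=\frac{\pi^2C_\epsilon^2}{8(2\pi)^{2d}}\iint\frac{\re[\FT\bu(\bxi')\FT\bu(\bxi')^*]\;N^2|\FT h_N(Nv)|^2}{\varpi_0(\bxi'/N-v\bb,v)}\,d\bxi'\,dv .
\]
The reciprocal of the denominator is at most $C(1+|\bxi'|)^{d+2}(N^{-1}+|v|)^{3/2}(1+|v|)^d$. The integrand is thus dominated by
\[
C|\FT\bu(\bxi')|^2(1+|\bxi'|)^{d+2}\,|v|^{-1/2}(1+|v|)^{d-2l},
\]
which is integrable for large $l$. The second moment is therefore $O(N^k)$ uniformly in $\beta$. By dominated convergence and Plancherel's identity, the normalized second moment tends to $V(\beta^*)$ when $\beta\to\beta^*$.

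The same bounds give $|D_1|\le CN^k$. Hence $\E|D_1|^3=O(\sigma_n^4)=o(\sigma_n^3\sqrt n)$, and Lemma~\ref{lem:master} proves both statements. \qed

\subsection{For Section~\ref{sec:qr}: Lower Bounds}

Fix a smooth density $f_0$ supported in $[-1,1]$, equal to a positive constant near $0$, with mass $\alpha$ on the negative axis. Fix a smooth odd function $h_0$ supported in $1\le|u|\le2$ such that
\[
\int_0^\infty h_0=\frac1\pi,\qquad\int_\R u^jh_0(u)\,du=0\quad(0\le j\le k).
\]
It exists because monomials are linearly independent on $[1,2]$.

\subsubsection{An Information Bound}

A channel can be tuned to a known location and scale of the response. We prevent this by drawing both at random. Fix $\lambda_0>0$, $\eta\in(0,1/2)$ and $\Lambda\ge1$. Let $\log\lambda$ be uniform on $[\log\lambda_0-\Lambda,\log\lambda_0]$, and let $\tau_0$ be independent and uniform on $[-\lambda_0,\lambda_0]$. Given these, let $\tau$ be uniform on $|\tau-\tau_0|\le(\eta-\eta^2)\lambda$.

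\begin{lemma}\label{lem:info}
Let $h$ be smooth and supported in $|u|\le\eta^2\lambda_0e^{-\Lambda}$, with $\int h=0$ and $\sup|\FT h|\le1+\eta$. Let $q_z(y)$ be the density, relative to a measure $\nu$, of an $\epsilon$-LDP channel with input $y\in\R$. Put $p_z(\lambda,\tau)=\int q_z(\tau+\lambda u)f_0(u)du$. Then
\[
\E\int\frac{\{\int q_z(y)h(y-\tau)dy\}^2}{p_z(\lambda,\tau)}\,\nu(dz)\le\gamma+C\eta+C_\eta\Lambda^{-1/2}.
\]
Here $\gamma=\gamma_\infty$ in general, and $\gamma=\gamma_1$ for a one-bit channel. The constants do not depend on the channel, $h$ or $\Lambda$, and $C$ does not depend on $\eta$.
\end{lemma}

\begin{proof}
Fix $z$, and let $a$ and $b$ be the essential infimum and supremum of $q_z$. For almost every $z$ we have $b\le e^\epsilon a$. We may ignore those $z$ with $a=0$. Put $p=p_z(\lambda,\tau_0)$, and let $\bar q$ be the average of $q_z$ over $I=[\tau_0-\eta\lambda,\tau_0+\eta\lambda]$.

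The function $h(\cdot-\tau)$ is supported in $I$ and has integral zero. We may thus replace $q_z$ in the numerator by $(q_z-\bar q)\mathbf 1_I$. By Plancherel's identity, the mean of the numerator given $(\lambda,\tau_0)$ is at most
\[
\frac{(1+\eta)^2}{1-\eta}\,\frac1{|I|}\int_I(q_z-\bar q)^2\le(1+C\eta)(\bar q-a)(b-\bar q).
\]
Smoothness of $f_0$ gives $|p_z(\lambda,\tau)-p|\le C\eta a$, and both quantities lie in $[a,b]$. The conditional mean of the ratio is therefore at most
\begin{equation}\label{eq:ratio}
\frac{(p-a)(b-p)}p+C\eta a+C|\bar q-p|.
\end{equation}

Next, $\bar q-p=\int q_z(\tau_0+\lambda u)k_\eta(u)du$, where $k_\eta$ is the uniform density on $[-\eta,\eta]$ minus $f_0$. We have $|\FT k_\eta(\omega)|\le C_\eta\min\{|\omega|,1/|\omega|\}$. Only the values of $q_z$ on $[-2\lambda_0,2\lambda_0]$ enter. Plancherel's identity in $\tau_0$ now gives
\[
\E(\bar q-p)^2\le\frac{4\lambda_0b^2}{2\lambda_0\Lambda}\,\sup_\omega\int_0^\infty|\FT k_\eta(\lambda\omega)|^2\frac{d\lambda}\lambda\le\frac{C_\eta a^2}\Lambda .
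\]
Since $\int a\,d\nu\le1$, the last two terms of \eqref{eq:ratio} contribute at most $C\eta+C_\eta\Lambda^{-1/2}$.

For the first term, maximizing a quadratic in $1/p$ gives
\[
\frac{(p-a)(b-p)}{p^2}\le\frac{(b-a)^2}{4ab}\le\sinh^2(\epsilon/2).
\]
As $\int p\,d\nu=1$, the general bound follows.

For a one-bit channel, use counting measure and let $a,b,p$ refer to one output. The two first terms sum to $(p-a)(b-p)/\{p(1-p)\}$. Write $p=(1-t)a+tb$, $v_+=\sqrt{b(1-a)}$ and $v_-=\sqrt{a(1-b)}$. The numerator is $t(1-t)(v_+^2-v_-^2)^2$. By the Cauchy--Schwarz inequality, the denominator is at least $t(1-t)(v_++v_-)^2$, and $v_++v_-\le1$. Privacy gives $v_+\le e^\epsilon v_-$. Hence the sum is at most
\[
(v_+-v_-)^2\le\tanh^2(\epsilon/2)\,(v_++v_-)^2\le\gamma_1.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:public}(b)}

Part (a) gives the upper bound $\tail(t)$ for every $L$. We prove the lower bound.

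\emph{The perturbation.} In this proof let $N=(\sqrt n/\log n)^{1/s}$. Let $\phi_n(v)$ be the minimum of $1$ and $(\log n)^{-1/2}$ times the distance from $v$ to the complement of $[-\log N,-\log\log n]$. Define
\[
h(u)=\int_0^\infty\phi_n(\log v)\,h_0(u/v)\,\frac{dv}{v^2}.
\]
This function is smooth, odd and supported in $1/N\le|u|\le2/\log n$. It satisfies $\|h\|_1=O(\log n)$ and $\|h\|_\infty=O(N)$. Its primitive has H\"older norm $O(N^s)$ of order $s$. Moreover,
\[
H:=\int_0^\infty h=\frac1\pi\int\phi_n=(1+o(1))\frac{\log n}{2\pi s}.
\]
The Dirichlet integral gives $\int_0^\infty\FT h_0(v)\,dv/v=-i$. Also, $\int_0^\infty|\FT h_0(v)\log v|\,dv/v<\infty$. Since $\phi_n$ has Lipschitz constant $(\log n)^{-1/2}$, uniformly for $\omega>0$ we have
\[
\FT h(\omega)=\int_0^\infty\phi_n(\log v-\log\omega)\,\FT h_0(v)\frac{dv}v=-i\phi_n(-\log\omega)+o(1).
\]
Thus $h$ satisfies the conditions of Lemma~\ref{lem:info} for large $n$.

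\emph{The laws.} Choose $\lambda_0$ so that the closed ball of radius $3\lambda_0$ around $\beta^\circ$ lies in $\B$. Fix $\eta$, $\Lambda$, an integer $J$, and $\Delta>2t/\sqrt\gamma$. Put $\bv_0=\Sigma^{-1}\bv/(\bv^\top\Sigma^{-1}\bv)^{1/2}$, so that $\E(\bv_0^\top\X)^2=1$. For $a\in\{0,\Delta,\dots,J\Delta\}$, let $P_{\lambda,\tau,a}$ give the residual $Y-\beta^{\circ\top}\X-\tau$ the conditional density
\[
u\mapsto\lambda^{-1}f_0(u/\lambda)+an^{-1/2}(\bv_0^\top\x)\,h(u).
\]
For large $n$ this is a density, since the second term tends to zero uniformly and is supported where the first is a positive constant. On $|u|<1/N$, its distribution function is
\[
\alpha+f_0(0)u/\lambda-an^{-1/2}H\,\bv_0^\top\x .
\]
Because $H/\sqrt n=o(1/N)$, the conditional $\alpha$-quantile lies in this interval and is linear in $\x$. It follows that
\[
\beta^*=\beta^\circ+\tau\be_1+\frac{aH\lambda}{f_0(0)\sqrt n}\,\bv_0,\qquad A=\frac{f_0(0)}\lambda\Sigma.
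\]
As $N^s/\sqrt n\to0$, all these laws belong to one class $\Qc(s,L)$ for large $n$. Consecutive values of $a$ change $\bv^\top\beta^*$ by $\Delta H\sigma_{\bv}/\sqrt n$. For large $n$, this is more than twice the error threshold in the theorem.

\emph{The transcripts.} Condition on $(U,\lambda,\tau)$. The likelihood ratio of the transcript at $a$ to that at $0$ is $\prod_i(1+a\xi_i)$, where
\[
\xi_i=\frac{\bv_0^\top\X_i}{\sqrt n}\;\frac{\int q_{Z_i}(y)h(y-\tau)dy}{p_{Z_i}(\lambda,\tau)},\qquad q_z(y)=q_i(z|U,\X_i,\beta^{\circ\top}\X_i+y).
\]
At $a=0$, the $\xi_i$ are independent and centered, with $|\xi_i|\le C(\log n)/\sqrt n$. Let $\mathcal I$ be the sum of their conditional variances. Applying Lemma~\ref{lem:info} for each $U$, $i$ and $\X_i$ gives
\[
\E\,\mathcal I\le\gamma':=\gamma+C\eta+C_\eta\Lambda^{-1/2}.
\]

Given $(U,\lambda,\tau)$, the two error probabilities of any test between consecutive values of $a$ sum to at least
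\begin{equation}\label{eq:twopoint}
\tail(\Delta\sqrt{\mathcal I}/2)-o(1),
\end{equation}
uniformly over protocols and over $(U,\lambda,\tau)$. To see this, take any sequence of these objects and a subsequence along which $\mathcal I$ converges. An infinite limit makes \eqref{eq:twopoint} trivial. If the limit $\mathcal I_0$ is finite, Lindeberg's theorem gives $\sum_i\xi_i\to\Nm(0,\mathcal I_0)$. The log-likelihood ratio at $a$ is $a\sum_i\xi_i-a^2\mathcal I_0/2+o_P(1)$. The sum of errors is at least the expected minimum of the two likelihood ratios. By Fatou's lemma, its lower limit is at least the value in the Gaussian shift experiment, which is $\tail(\Delta\sqrt{\mathcal I_0}/2)$.

\emph{Conclusion.} Test each consecutive pair by comparing $\bv^\top\hat\beta_n$ with the midpoint of the two targets. For a given $a$, the upward and downward testing errors are disjoint, and each implies the error event in the theorem. Sum \eqref{eq:twopoint} over the $J$ pairs and average over $(U,\lambda,\tau)$. The function $x\mapsto\tail(\Delta\sqrt x/2)$ is convex and decreasing. By Jensen's inequality, the supremum in the theorem is at least
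\[
\frac J{J+1}\tail(\Delta\sqrt{\gamma'}/2)-o(1).
\]
Take $J$ large, $\Delta$ close to $2t/\sqrt\gamma$, $\eta$ small, and then $\Lambda$ large. The bound approaches $\tail(t)$. Since the classes $\Qc(s,L)$ increase with $L$, the result follows. \qed

\subsubsection{Proof of Theorem~\ref{thm:private}(c)}

Let $\tilde\X$ be uniform on $[-1,1]^k$. Put $N=n^{1/(2s+k)}$, $h=Nh_0(N\cdot)$ and $a=c_0N^{-s}$, with $0<c_0\le1$. For $\beta$ in a fixed closed ball inside $\B$, let $P_\beta^0$ and $P_\beta^1$ make $Y-\beta^\top\X$ independent of $\X$, with densities $f_0$ and $f_0+ah$, respectively.

Since $aN\to0$, the second function is a density for large $n$. The primitive of $ah$ has bounded H\"older norm of order $s$. As in the previous proof, the two targets are $\beta$ and $\beta+a\be_1/(\pi f_0(0))$, and $A=f_0(0)\Sigma$ for both. The laws therefore belong to $\Qc(s,L)$ for a fixed large $L$.

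By the vanishing moments of $h_0$, we have $|\FT h_0(v)|^2\le C|v|^k$. Hence
\[
\sup_\omega|\FT h(\omega)|^2(1+|\omega|)^{-k}\le CN^{-k}.
\]
The two densities of $Z_i$ are at least $e^{-\epsilon}$ and differ by
\[
a2^{-k}\iint q_i(z|U,\x,y)\,h(y-\beta^\top\x)\,d\tilde\x\,dy .
\]
Apply Lemma~\ref{lem:radon} to $e^{-\epsilon}q_i$ for each $U$, $i$ and $z$. Averaged over $\beta$ in the ball, the divergence between the transcripts is at most $Cna^2N^{-k}=Cc_0^2$.

For small $c_0$, Pinsker's inequality gives a $\beta$ at which the total variation distance is at most $1/3$. Under one of the two laws, the estimator then errs by at least $a/(2\pi f_0(0))$ with probability at least $1/3$. \qed

\end{document}
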